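# The cost of score matching for overcomplete sparse codes in reservoir-sampler networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A reservoir-sampler network (RSN) is a noisy low-rank recurrent circuit whose linear readout serves as a sample from a target distribution. Chen et al. (2023) proved a universal score approximation theorem for RSNs. They left open whether a shortage of neurons explains the failure of RSNs on heavy-tailed, overcomplete sparse coding data. We bound the number of neurons for the generative model in which a signal in $\mathbb R^m$ combines the atoms of a tight frame with independent Cauchy or Bernoulli–Cauchy coefficients. For the pixel–Hadamard dictionary with Cauchy coefficients, $n$ neurons remove at most a fraction $O(\log(nm)/\sqrt m)$ of the score matching loss of the zero vector field. For a random frame with $m+r$ atoms, where $\log^2m\ll r\le m$, with a fixed activation probability at most $1/4$ and sufficiently small inverse-polynomial noise, $e^{\Theta(r)}$ neurons are necessary and sufficient. The lower bounds allow any continuous transfer function and unbounded weights. They apply to the drift and, under the strict orthogonality assumption of Chen et al., to the true stationary score. By contrast, a full-rank circuit with one neuron per atom and a suitable transfer function samples these distributions exactly.

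## 1 Introduction

Sampling-based theories of the brain interpret fluctuating neural activity as a sequence of draws from a probability distribution. For such a theory to apply to vision, circuits of reasonable size must handle distributions like those of natural images. A standard model of these is overcomplete sparse coding [14], in which an image patch is a sum of dictionary elements, called atoms, with independent heavy-tailed coefficients.

Chen, Jiang, Rao and Shea-Brown [3] introduced reservoir-sampler networks and trained them by matching the drift of the readout to the score $\nabla\log p$ of the target. They proved that the loss can be made arbitrarily small under mild tail conditions, without bounding the number of neurons. They also reported difficulties with high-dimensional heavy-tailed distributions arising in overcomplete sparse coding, and could not determine whether their reservoirs were simply too small.

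Known lower bounds for networks with one hidden layer do not settle this question. The exponential bounds with unrestricted weights in [7, 17] pair a specially designed input density with a separately designed oscillating function. In score matching the density determines the function. For scores, Dogariu and Bruna [6] construct distributions that require width $m^{\Omega(\varepsilon^{-4/5})}$ at accuracy $\varepsilon$, a bound that is polynomial in the dimension $m$ at fixed accuracy. Appendix F gives a fuller comparison.

In this paper we study the sparse coding model itself, with tight-frame dictionaries that are at most twice overcomplete. Our contributions are as follows.

1. We bound the part of the score that $n$ neurons can capture in terms of the geometry of the dictionary. The bound holds for all weights and all continuous transfer functions. It covers the drift of every RSN and the stationary score of every strictly orthogonal RSN (Propositions 1 and 2).

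2. For Cauchy coefficients and a dictionary of small coherence $\mu$, we show that capturing any fixed fraction of the score takes $e^{\Omega(1/\mu)}$ neurons. This is $e^{\Omega(\sqrt m)}$ for an explicit dictionary (Theorem 3).

3. For random dictionaries with $r\gg\log^2m$ extra atoms, sparse Bernoulli–Cauchy coefficients and small inverse-polynomial noise, we determine the logarithm of the required size up to a constant factor. It is $\Theta(r)$ (Theorem 4).

4. We show that this cost disappears for full-rank circuits with a suitable transfer function (Proposition 5). We also show that the lower bounds for the drift survive a distant cutoff of the tails, which places the target within the hypotheses of the universality theorem of [3] (Corollary 6).

In biological terms, a score-matching circuit whose feedback passes entirely through the represented signal must disentangle the overlapping causes of that signal in one synaptic step. For the targets studied here, this takes a very large population. A circuit that keeps the causes in its own state avoids the problem.

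## 2 Background

### 2.1 Reservoir-sampler networks

An RSN has $n$ firing-rate neurons, a readout matrix $W_{\rm out}\in\mathbb R^{m\times n}$, and recurrent weights $W_{\rm rec}=\widetilde W W_{\rm out}$. This factorization gives a closed equation for the readout:

$$dx=F(x)\,dt+\sqrt{2\Sigma}\,dB_t,\qquad F(x)=\alpha\big(-x+W_{\rm out}\,\phi(\widetilde Wx+b)\big).\tag{1}$$

We assume only that the transfer function $\phi$ is continuous and that $\Sigma$ is positive definite. The universality proof in [3] also sets $F$ to zero outside a large ball. We use the untruncated drift, as their training algorithm does.

If $\rho$ is a positive $C^1$ stationary density of (1), then the current $G=\rho F-\Sigma\nabla\rho$ is divergence free. The network is *strictly orthogonal* if $G\cdot\nabla\rho=0$ everywhere. This is the standing assumption of [3], and every reversible network satisfies it.

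By a *score model* of an RSN we mean either of the following vector fields.

- **(a)** $s=MF$ for a constant matrix $M$. The algorithm of [3] fits $M=\Sigma^{-1}$, and its accelerated version fits $M=(\Sigma+J)^{-1}$ with $J$ skew-symmetric.
- **(b)** $s=\nabla\log\rho$, if the network is strictly orthogonal.

We treat both because a normalized drift that is not a gradient differs from the stationary score. Write $\|\cdot\|_p$ for the norm of $L^2(p)$ and $\mathcal I(p)=\|\nabla\log p\|_p^2$ for the Fisher information. The *relative loss* is

$$\mathcal L(s)=\frac{\|s-\nabla\log p\|_p^2}{\mathcal I(p)}.$$

The zero vector field has $\mathcal L=1$.

### 2.2 Overcomplete sparse coding

Let $A\in\mathbb R^{m\times N}$ have columns $a_1,\dots,a_N$, where $N=m+r\le2m$. We assume that $A$ is a tight frame, meaning $AA^T=\mathrm{Id}$. The target $p$ is the density of

$$x=Ay,\qquad y=c+\sigma z.\tag{2}$$

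The coefficients $c_j$ are independent. Each is standard Cauchy with probability $\delta\in(0,1]$ and zero otherwise. The vector $z$ is an independent standard Gaussian, and $\sigma\in(0,1]$. When $\delta=1$ we also allow $\sigma=0$.

The case $\delta=1$ is the Cauchy prior used by Olshausen and Field [14]. Since $Az$ is standard Gaussian, $\nabla\log p$ is the function that denoising score matching [18] fits to the data $Ac$ at noise level $\sigma$.

We write $q$ for the density of $y_j$ and $\ell=q'/q$ for its score. We set $K=1$ if $\delta=1$, and $K=\sigma^{-3}$ otherwise. The letter $C$ denotes absolute constants.

## 3 Methods

### 3.1 What can the score of a finite reservoir look like?

Let $\mathcal F_n$ be the set of vector fields in $L^2(p)$ whose distributional Fourier transform is supported on a union of $n$ lines through the origin. This makes sense because $p$ has polynomial tails, so every element of $L^2(p)$ is tempered.

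**Proposition 1.** *Every score model of an RSN with $n$ neurons either has infinite loss or belongs to $\mathcal F_n$.*

The proof is in Appendix A. Strictly orthogonal currents therefore add no new directions in frequency space, and it suffices to prove lower bounds for $\mathcal F_n$.

### 3.2 Overcomplete dictionaries hide the score

A neuron with input weights $w$ receives $w\cdot x=\sum_i(a_i\cdot w)y_i$. In an incoherent overcomplete dictionary, it cannot respond to one coefficient without responding to many others. We measure this interference by

$$D(\tau)=\inf\Big\{\sum_{i\ne j}\min(1,|a_i\cdot w|)\ :\ 1\le j\le N,\ \ |a_j\cdot w|=\tau\Big\}.$$

The scales of independent Cauchy variables add linearly, so a large $D(\tau)$ makes each single neuron uninformative. The next result shows that cancellations between neurons cannot repair this, however large the weights are.

**Proposition 2.** *For every $s\in\mathcal F_n$ and every $\tau>0$,*

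$$1-\mathcal L(s)\le\frac{CN}{\delta\,\mathcal I(p)}\Big(\tau+\tau^3+Kn\,e^{-\delta D(\tau)/5}\Big).\tag{3}$$

The proof is in Appendix B. To apply the bound, suppose that every $|a_j|<1$ and define the coherence

$$\mu=\max_{i\ne j}\frac{|a_i\cdot a_j|}{1-|a_j|^2}.$$

For $2m$ atoms of equal length, $\mu$ is the largest absolute cosine of the angle between two atoms.

**Theorem 3.** *Let $A$ be a tight frame with $N\le2m$ atoms and coherence $\mu\le1$. Every score model of an RSN with $n$ neurons satisfies*

$$\mathcal L(s)\ge1-\frac{C\mu}{\delta^2}\log\frac{2nK}{\mu}.$$

The proof is in Appendix C. As an example, let $m$ be a power of two and let $A=[\mathrm{Id}\ \ H]/\sqrt2$, where $H$ is an orthogonal Hadamard matrix. Then $\mu=m^{-1/2}$. With Cauchy coefficients and any $\sigma\in[0,1]$,

$$\mathcal L(s)\ge1-\frac{C\log(nm)}{\sqrt m}.$$

Thus a reservoir of polynomial size is asymptotically no better than the zero vector field.

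Both overcompleteness and heavy tails matter here. If $N=m$, then $\nabla\log p=\sum_ja_j\ell(a_j\cdot x)$, and $O(m)$ ReLU neurons reach any fixed relative loss for a fixed prior. If $q$ is replaced by a Laplace density, then the linear field $-x/\mathrm{Var}(q)$ has relative loss at most $1/2$ for every tight frame.

### 3.3 Matching bounds for random dictionaries

Let $\Gamma$ be an $r\times N$ standard Gaussian matrix, and let the rows of $A$ be an orthonormal basis of $\ker\Gamma$. Up to a rotation of $\mathbb R^m$, this is a uniformly random tight frame.

**Theorem 4.** *There is an absolute constant $a_0$ with the following property. Fix $\delta\in(0,1/4]$ and $a\ge a_0$. Let $\sigma=m^{-a}$, and let $r\le m$ satisfy $r/\log^2m\to\infty$. With probability tending to one over $A$ as $m\to\infty$:*

*(i) Every score model of every RSN with $n\le e^{\delta r/20}$ neurons has $\mathcal L(s)\ge1-1/m$.*

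*(ii) There is a reversible ReLU RSN with $n\le e^{20r}$ neurons whose stationary score $s=\Sigma^{-1}F$ has $\mathcal L(s)\le1/m$.*

The proof is in Appendix D. For $r=m$, the smallest adequate reservoir has $e^{\Theta(m)}$ neurons. Even $r=\lceil\log^3m\rceil$ extra atoms force superpolynomial size.

### 3.4 The roles of rank and tails

**Proposition 5.** *For every target (2), there is an increasing Lipschitz transfer function $\phi$ for which a reversible firing-rate network with $N$ neurons, $W_{\rm rec}=\mathrm{Id}$ and $W_{\rm out}=A$ has stationary readout density exactly $p$.*

The lower bounds above allow this same $\phi$. The gap between $N$ neurons and $e^{\Theta(r)}$ neurons is therefore due to the factorization $W_{\rm rec}=\widetilde WW_{\rm out}$.

The universality theorem of [3] assumes a positive $C^1$ density with exponentially decaying tails and a polynomially growing score. Our examples can be moved into this class.

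**Corollary 6.** *Fix a target from Theorem 3 or Theorem 4(i), an admissible size $n$, and $\varepsilon>0$. For all sufficiently large $R$, the density $p_R\propto p(x)e^{-|x|^2/R}$ satisfies these assumptions, and the corresponding lower bound, reduced by $\varepsilon$, holds under $p_R$ for every score model of type (a).*

Both proofs are in Appendix E. The threshold for $R$ does not depend on the weights or on $\phi$, but we do not estimate it.

## 4 Discussion

Our results show that the universality theorem of [3] has no general version with polynomially many neurons, and that sparse coding supplies a counterexample. For these targets, better optimization or more data cannot make a small RSN match the score.

The bounds also apply to denoising. Gaussian integration by parts gives

$$\mathbb E\,|x+\sigma^2s(x)-Ac|^2=m\sigma^2-\sigma^4\,\mathcal I(p)\,(1-\mathcal L(s)),$$

and $\sigma^2\mathcal I(p)\le m$. In the setting of Theorem 4(i), a denoiser with one hidden layer of width at most $e^{\delta r/20}$ and a linear skip connection therefore has mean squared error at least $(m-1)\sigma^2$. Returning the noisy input gives $m\sigma^2$.

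There are several limitations. We measure error by the score matching loss used in [3], and we prove no lower bound in total variation or Wasserstein distance. Without strict orthogonality, our bounds constrain the drift but not the stationary score. We do not know whether the exponent $\sqrt m$ is optimal for pure Cauchy coefficients. Finally, the results are asymptotic and concern the generative model (2). They do not determine what happened on the particular data used in the preliminary experiments of [3].

## 5 Conclusion

Heavy tails and overcompleteness together can make score matching by an RSN exponentially expensive, for any weights and any continuous transfer function. In the random-dictionary, small-noise regime of Theorem 4, the exponent is proportional to the number of extra atoms. A circuit with one recurrent dimension per atom samples the same targets exactly, which suggests that such sampling models should be given more recurrent dimensions than readout dimensions.

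## Appendix A: Properties of the target and proof of Proposition 1

We use the unitary Fourier transform with kernel $e^{-i\xi\cdot x}$. We write $\|\cdot\|_2$ for the Lebesgue $L^2$ norm and $\kappa(t)=1/(\pi(1+t^2))$ for the Cauchy density.

**Lemma A.1.**

1. *We have $q\ge(\delta/2)\kappa$, and $\ell$ and $\ell'$ are bounded.*
2. *The Fourier transform $Q$ of $q'$ satisfies $|Q(u)|\le|u|$, $|Q'(u)|\le1$ and $\|Q\|_{H^1}^2\le CK$.*
3. *The density $p$ is bounded and $C^1$, and $\inf_x(1+|x|)^{2N}p(x)>0$. Its score is $\nabla\log p(x)=\mathbb E[A\ell(y)\mid x]$, where $\ell$ acts coordinatewise.*
4. *We have $\mathcal I(p)\ge m/C$.*

*Proof.* (1) Jensen's inequality gives $\mathbb E\,\kappa(t-\sigma z_1)\ge1/(\pi(1+t^2+\sigma^2))\ge\kappa(t)/2$. Also, $|q'|$ and $|q''|$ are at most a $\sigma$-dependent multiple of $\kappa$.

(2) These bounds follow by differentiating and integrating

$$Q(u)=(2\pi)^{-1/2}\,iu\,(1-\delta+\delta e^{-|u|})\,e^{-\sigma^2u^2/2}.$$

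(3) Choose $m$ linearly independent atoms. Their contribution to $x$ has a bounded $C^1$ density with bounded gradient, and convolution preserves these properties. For the lower bound, restrict the integral

$$p(x)=\int_{\ker A}\prod_iq\big((A^Tx+v)_i\big)\,dv$$

to $|v|\le1$ and use (1). For a test function $\theta$, the identity $AA^T=\mathrm{Id}$ and integration by parts give

$$\mathbb E\,\nabla\theta(x)=\mathbb E\,A\nabla_y[\theta(Ay)]=-\mathbb E\,\theta(x)A\ell(y).$$

This is the formula for the score.

(4) We use Stam's inequality [16, 2]: a density on $\mathbb R^m$ with finite Fisher information and differential entropy $h$ satisfies $\mathcal I\ge2\pi e\,m\,e^{-2h/m}$. Let $k$ be $y$ rounded to the nearest integer vector. Since $\mathbb P(|k_j|>t)\le C/t$, its Shannon entropy is $H(k)\le CN$. Moreover, $|A(y-k)|^2\le N/4\le m/2$. Gaussians maximize entropy at a given second moment, so

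$$h(x)\le H(k)+h(x\mid k)\le CN+\tfrac m2\log(\pi e)\le Cm.\qquad\square$$

**Proof of Proposition 1.** Let $w_1,\dots,w_n$ be unit vectors along the rows of $\widetilde W$, chosen arbitrarily for zero rows. Take any $v_k\perp w_k$, and put $\mathcal D=\partial_{v_1}\cdots\partial_{v_n}$ and $\Delta_\Sigma=\nabla\cdot\Sigma\nabla$. We claim that, as distributions,

$$\Delta_\Sigma\mathcal Ds=0.\tag{4}$$

The operator $\mathcal D$ annihilates the contribution of each neuron to $F$, and second derivatives annihilate the leak term. This proves (4) for type (a), with any positive definite matrix in place of $\Sigma$.

For type (b) we use the computation in Proposition 1 of [3]. For a test function $\theta$, strict orthogonality gives

$$0=\int G\cdot\nabla(\theta/\rho)=\int(F-\Sigma\nabla\log\rho)\cdot\nabla\theta.$$

Hence $\Delta_\Sigma\log\rho=\nabla\cdot F$, and so $\Delta_\Sigma s=\nabla(\nabla\cdot F)$. Applying $\mathcal D$ gives (4).

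If $s$ has finite loss, then it is tempered by Lemma A.1(3), and (4) becomes

$$(\xi^T\Sigma\xi)\prod_k(v_k\cdot\xi)\;\hat s=0.$$

Given $\xi_0\notin\bigcup_k\mathbb Rw_k$, choose each $v_k$ so that $v_k\cdot\xi_0\neq0$. The polynomial is then nonzero near $\xi_0$, so $\hat s$ vanishes there. $\square$

## Appendix B: One-sided spectra and proof of Proposition 2

We factor the Cauchy density as $\kappa=|\psi|^2$, where

$$\psi(t)=\frac{1}{\sqrt\pi\,(1-it)},\qquad\hat\psi(u)=\sqrt2\,e^{-u}\,\mathbf 1_{u>0}.$$

Thus $|\hat\psi|^2$ is the exponential density of rate 2. In the next two lemmas, $f\in L^2(p)$ is a real scalar function whose Fourier transform is supported on $\bigcup_{k\le n}\mathbb Rw_k$.

**Lemma B.1.** *Let $T\subset\{1,\dots,N\}$ be nonempty, and let $\epsilon_i=\pm1$ for $i\in T$. Put*

$$\Phi(y_T)=\prod_{i\in T}\psi(\epsilon_iy_i),\qquad O=\{\eta\in\mathbb R^T:\epsilon_i\eta_i\ge0\ \forall i\},\qquad Z=\bigcup_k\big(\mathbb R\,(A^Tw_k)_T+O\big).$$

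*For almost every $y_{T^c}$ such that $H(y_T)=f(Ay)\Phi(y_T)$ lies in $L^2(\mathbb R^T)$, the transform $\hat H$ vanishes almost everywhere outside $Z$.*

*Proof.* The set $Z$ is a finite union of finitely generated cones, so it is closed. Take $\theta$ with $\hat\theta\in C_c^\infty(\mathbb R^T\setminus Z)$, and take $\chi\in C_c^\infty(\mathbb R^{T^c})$. All derivatives of $\Phi$ are bounded, so $\Xi=\overline\Phi\,\theta\,\chi$ is a Schwartz function on $\mathbb R^N$. Its Fourier transform is supported in the closed set $(\operatorname{supp}\hat\theta-O)\times\mathbb R^{T^c}$, which misses every line $\mathbb RA^Tw_k$.

The pushforward of $\Xi$ under $A$ is a Schwartz function with Fourier transform proportional to $\hat\Xi(A^T\xi)$. The support of this transform is disjoint from that of $\hat f$. Therefore

$$0=\int f(Ay)\,\overline{\Xi(y)}\,dy=\int\overline{\chi}\;\langle H,\theta\rangle\,dy_{T^c}.$$

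Since $\chi$ is arbitrary, $\langle H,\theta\rangle=0$ for almost every $y_{T^c}$. Let $\hat\theta$ range over a countable family that is dense in $L^2(\mathbb R^T\setminus Z)$. $\square$

**Lemma B.2.** *Fix $j$ and let $f^\circ(t)=\mathbb E[f(Ay)\mid y_j=t]$. Then $\|f^\circ\psi\|_2^2\le(2/\delta)\|f\|_p^2$, and*

$$\int_{-\infty}^{-\tau}\big|\widehat{f^\circ\psi}(u)\big|^2\,du\le\frac2\delta\;n\,e^{-\delta D(\tau)/5}\,\|f\|_p^2.$$

*Proof.* The first bound follows from $\kappa\le2q/\delta$ and Jensen's inequality.

For the second, write $q=(\delta/2)\kappa+(1-\delta/2)q_0$, where $q_0$ is a probability density. For each $i\ne j$, independently draw a label $\epsilon_i$ that equals $+1$ or $-1$ with probability $\delta/4$ each, and equals $0$ otherwise. If $\epsilon_i=0$, also draw $y_i$ from $q_0$. Let $\omega$ denote all these choices.

Put $T'=\{i\ne j:\epsilon_i\ne0\}$, and define

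$$\Psi=\prod_{i\in T'}\psi(\epsilon_iy_i),\qquad H_\omega(y_j,y_{T'})=f(Ay)\,\psi(y_j)\,\Psi(y_{T'}),\qquad h_\omega(y_j)=\int H_\omega\,\overline\Psi\,dy_{T'}.$$

Since $|\Psi|^2$ is the product Cauchy density,

$$f^\circ\psi=\mathbb E_\omega h_\omega,\qquad\mathbb E_\omega\|H_\omega\|_2^2\le\frac2\delta\|f\|_p^2.\tag{5}$$

Plancherel's identity in the variables $y_{T'}$ gives

$$\hat h_\omega(u)=\int\hat H_\omega(u,\eta)\,\overline{\hat\Psi(\eta)}\,d\eta.\tag{6}$$

Apply Lemma B.1 with $T=T'\cup\{j\}$ and $\epsilon_j=1$, and consider $u<-\tau$. A line with $a_j\cdot w_k=0$ contributes no point of $Z$ with such a $u$. Rescale each remaining $w_k$ so that $a_j\cdot w_k=-\tau$.

If $(u,\eta)\in t(A^Tw_k)_T+O$, then $u\ge-t\tau$, which forces $t>1$. We also have $\epsilon_i\eta_i\ge t\,\epsilon_i\,a_i\cdot w_k$. On the support of $\hat\Psi$ we have $\epsilon_i\eta_i\ge0$ as well. Hence the integrand in (6) vanishes unless, for some $k$,

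$$\epsilon_i\eta_i\ge(\epsilon_i\,a_i\cdot w_k)_+\quad\text{for all }i\in T'.$$

Under the density $|\hat\Psi|^2$, the variables $\epsilon_i\eta_i$ are independent exponentials of rate 2. The set just described therefore has probability at most

$$P_\omega=\sum_k\exp\Big(-2\sum_{i\ne j}(\epsilon_i\,a_i\cdot w_k)_+\Big).$$

The Cauchy–Schwarz inequality in (6) gives $\|\mathbf 1_{u<-\tau}\hat h_\omega\|_2\le P_\omega^{1/2}\|H_\omega\|_2$.

It remains to average over the labels. For every real $v$,

$$\mathbb E\,e^{-2(\epsilon_iv)_+}=1-\tfrac\delta4\big(1-e^{-2|v|}\big)\le e^{-\delta\min(1,|v|)/5}.$$

Thus $\mathbb E_\omega P_\omega\le ne^{-\delta D(\tau)/5}$. The claim follows from (5), the triangle inequality, and Cauchy–Schwarz in $\omega$. $\square$

**Proof of Proposition 2.**

**Step 1: one coefficient.** Let $\vartheta$ equal $0$ on $(-\infty,\tau]$, equal $1$ on $[2\tau,\infty)$, and be linear in between. Split $q'=g_0+g_++g_-$, where $\hat g_\pm(u)=\vartheta(\pm u)Q(u)$. Then $g_-=\overline{g_+}$, and $\hat g_0$ is supported on $[-2\tau,2\tau]$.

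Division by $\psi$ is multiplication by a polynomial. It does not enlarge Fourier supports, and $\|g/\psi\|_2^2=\pi\|\hat g\|_{H^1}^2$. Lemma A.1(2) gives $|\hat g_0(u)|\le|u|$ and $|\hat g_0'|\le3$, so

$$\|g_0/\psi\|_2^2\le C(\tau+\tau^3).$$

Since $Q(0)=0$, we have $|Q(u)|^2\le|u|\,\|Q'\|_2^2$. Hence $\|\vartheta'Q\|_2^2\le CK$, and so $\|g_+/\psi\|_2^2\le CK$.

Now

$$\mathbb E[f(Ay)\ell(y_j)]=\int f^\circ q'=\int(f^\circ\psi)\frac{g_0}\psi+2\operatorname{Re}\int(f^\circ\psi)\frac{g_+}\psi.$$

The transform of $g_+/\psi$ is supported on $[\tau,\infty)$. The last integral therefore involves only the frequencies of $f^\circ\psi$ below $-\tau$. By Lemma B.2,

$$\big|\mathbb E[f(Ay)\ell(y_j)]\big|\le\beta\|f\|_p,\qquad\beta^2=\frac C\delta\big(\tau+\tau^3+Kne^{-\delta D(\tau)/5}\big).$$

**Step 2: all coefficients.** Apply this bound to $f=a_j\cdot s$ for each $j$. Lemma A.1(3) and the identity $\sum_j(a_j\cdot s)^2=|s|^2$ give

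$$|\langle s,\nabla\log p\rangle_p|\le\beta\sum_j\|a_j\cdot s\|_p\le\beta\sqrt N\,\|s\|_p.$$

Consequently,

$$\mathcal I(p)\,(1-\mathcal L(s))=2\langle s,\nabla\log p\rangle_p-\|s\|_p^2\le N\beta^2.\qquad\square$$

## Appendix C: Proof of Theorem 3

We first show that $D(\tau)\ge\tau/\mu$ for $\tau\le1$. A vector $v=A^Tw$ satisfies $v=A^TAv$. Thus, for every $k$,

$$(1-|a_k|^2)v_k=\sum_{i\ne k}(a_k\cdot a_i)v_i,\qquad\text{and so}\qquad|v_k|\le\mu\sum_{i\ne k}|v_i|.$$

Suppose $|v_j|=\tau$. Shrink $v$ to a multiple $v'$ with $\|v'\|_\infty=\tau$, attained at an index $k$. Then

$$\sum_{i\ne j}\min(1,|v_i|)\ge\|v'\|_1-\tau=\sum_{i\ne k}|v_i'|\ge\frac\tau\mu.$$

Now take $\tau=(5\mu/\delta)\log(2nK/\mu)$. If $\tau>1$, the theorem is trivial for $C\ge5$. Otherwise the bracket in (3) is at most $2\tau+\mu/2\le3\tau$. The theorem follows from Propositions 1 and 2 and Lemma A.1(4). $\square$

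## Appendix D: Proof of Theorem 4

Throughout this appendix $m$ is large. The notation $X\lesssim Y$ means $X\le N^CY$ for an absolute constant $C$, independent of $a$. Put $\lambda=\sigma^{-1/9}$. We choose $a_0$ so that $\lambda$ exceeds each of the finitely many fixed powers of $N$ that it must dominate below.

Let $B=\{1,\dots,2r\}$, and let $S$ be the support of $c$. For an index set $R$, let $\Gamma_R$ consist of the corresponding columns of $\Gamma$. Let $\Pi_R$ be the orthogonal projection onto the vectors of $\ker\Gamma$ that are supported in $R$. Note that $\ker A=\operatorname{range}\Gamma^T$. We call $S$ *regular* if $|\Gamma_{S^c}^Tu|\ge\sqrt N|u|/10$ for all $u$.

**Lemma D.1.** *With probability tending to one, $\Gamma$ has the following properties.*

1. *$\|\Gamma\|\le3\sqrt N$, and $\mathbb P(S\text{ is not regular}\mid\Gamma)\le e^{-N/C}$.*
2. *The smallest singular value is at least $N^{-5/2}$ for every $\Gamma_T$ with $|T|=\lfloor r/2\rfloor$, and for every $\Gamma_R^T$ with $R\subset B$ and $|R|\ge1.2r$.*

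*Proof.* (1) The singular values of a $k\times l$ standard Gaussian matrix with $k\ge l$ lie in $[\sqrt k-\sqrt l-t,\ \sqrt k+\sqrt l+t]$ with probability at least $1-2e^{-t^2/2}$ [5]. This gives the norm bound. Since $\delta\le1/4$, we have $|S^c|\ge0.7N$ except with probability exponentially small in $N$. Also $r\le N/2$ and $\sqrt{0.7}-\sqrt{0.5}>0.12$. Hence $S$ is irregular with exponentially small joint probability, and Markov's inequality gives the conditional bound.

(2) Consider a $k\times l$ Gaussian matrix with $l\le k\le N$. Its smallest singular value is at least $l^{-1/2}$ times the least distance from a column to the span of the others. Each such distance is the norm of a standard Gaussian vector of dimension $k-l+1$. The smallest singular value is therefore below $N^{-5/2}$ with probability at most $lN^{-2(k-l+1)}$. Take a union bound over at most $N^{\lfloor r/2\rfloor}$ sets $T$ and $4^r$ sets $R$. $\square$

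Fix such a $\Gamma$. We prove (ii) in five steps and then deduce (i). The construction enumerates the possible inactive sets within $B$, an idea taken from information-set decoding [13].

**Step 1: the score given the support.** Write $\Pi=\Pi_{S^c}$ and $E_S=\operatorname{span}\{a_j:j\in S\}$. The map $A$ is an isometry from $\ker\Gamma$ onto $\mathbb R^m$, and it sends the range of $\Pi$ onto $E_S^\perp$. Given $S$, the component of $x$ in $E_S^\perp$ is therefore the Gaussian vector $\sigma A\Pi z$, with score $-A\Pi z/\sigma$. It is independent of the component in $E_S$.

Suppose $S$ is regular and $v$ is supported on $S$. Choose $u$ with $|Av|=|v-\Gamma^Tu|$. Restricting to $S^c$ gives $|u|\le10|Av|/\sqrt N$, and hence $|v|\le31|Av|$. Since $|\kappa'/\kappa|\le1$, the score of $Ac$ on $E_S$ has norm at most $31\sqrt N$. Adding independent noise preserves this bound.

Let $p_S$ be the density of $x$ given $S$. For every $S$, its Fisher information is at most $m/\sigma^2$. Using this for irregular $S$, we obtain

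$$\mathbb E\,|\sigma\nabla\log p_S(x)+A\Pi z|^2\lesssim\sigma^2.\tag{7}$$

**Step 2: a potential.** Put $X=x/\sigma$ and $Y=y/\sigma$. In Steps 2–4, the functions we construct are differentiated with respect to $X$. Let $\mathcal R=\{R\subset B:|R|\ge1.4r\}$. For $R\in\mathcal R$, define

$$Y^R=Y-\Gamma^T(\Gamma_R\Gamma_R^T)^{-1}\Gamma_RY_R.$$

This vector is unchanged when an element of $\ker A$ is added to $Y$. Hence $Y^R=M_RX$ for a matrix $M_R$. Lemma D.1 gives

$$\|M_R\|\lesssim1,\qquad|Y^R-Y|\lesssim|Y_R|,\qquad|(Y^R)_R|=|\Pi_RY|.\tag{8}$$

Let $t=\lceil r/10\rceil$, and suppose $v$ is supported on a set $T\subset R$ with $|T|\le t$. On $R$ we can write $\Pi_Rv=v-\Gamma_R^Tu$. Restricting to $R\setminus T$ and using Lemma D.1(2) gives $|u|\lesssim|\Pi_Rv|$. Thus

$$|v|\lesssim|\Pi_Rv|.\tag{9}$$

With $g(u)=e^{-u^2}$ and $k=\lceil1800\log\lambda\rceil$, define

$$\omega_R=g\big(|\Pi_RY|/\lambda\big)\prod_{i\in B\setminus R}\Big(1-g\big(Y_i^R/\lambda^4\big)\Big),\qquad\Theta_R=\operatorname{diag}\big(g(Y_j^R/\lambda)\big)_{j\le N},$$

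$$V_R=\Big(\mathrm{Id}-\frac{\Theta_R\Gamma^T\Gamma\Theta_R}{9N}\Big)^{k}\Theta_RY^R,\qquad U_R=-\tfrac12|V_R|^2,\qquad U=\sum_{R\in\mathcal R}\omega_RU_R.$$

All of these are functions of $X$. The weight $\omega_R$ tests the guess $R=B\setminus S$. For the correct guess, $V_R$ approximates $\Pi z$.

The matrix raised to the power $k$ is always a contraction. Also $|\Theta_RY^R|\lesssim\lambda$, $\|\nabla(\Theta_RY^R)\|\lesssim1$ and $\|\nabla\Theta_R\|\lesssim1/\lambda$. So $|V_R|\lesssim\lambda$ and $\|\nabla V_R\|\lesssim1$. Since $0\le\omega_R\le1$ and $|\nabla\omega_R|\lesssim1/\lambda$, we have everywhere

$$|U_R|\lesssim\lambda^2,\qquad|\nabla U_R|\lesssim\lambda,\qquad|\nabla(\omega_RU_R)|\lesssim\lambda.\tag{10}$$

**Step 3: wrong guesses.** Let $\mathcal E_1$ be the event that $|z|\le N$ and that $|\Pi_RY|\ge N\lambda$ for every $R\in\mathcal R$ with $|R\cap S|\ge t$.

To bound its failure probability, fix $S$ and such an $R$. Condition on everything except $t$ active coefficients in $R$. By (9), the values of these coefficients for which $|\Pi_RY|<N\lambda$ form a set of diameter $\lesssim\lambda\sigma$. Their joint density is at most one, so this set has probability at most $\sigma^{t/2}$. Consequently,

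$$\mathbb P(\mathcal E_1^c)\le4^r\sigma^{r/20}+e^{-N^2/4}\le e^{-10r}.\tag{11}$$

Work on $\mathcal E_1$, and put $\Lambda=\{i\in B:|c_i|>\lambda^2\sigma\}$.

If $R$ meets $\Lambda$, then $|\Pi_RY|\ge N\lambda$. This follows from the definition of $\mathcal E_1$ when $|R\cap S|\ge t$, and from (9) otherwise. Hence $\omega_R+|\nabla\omega_R|\lesssim e^{-N^2}$.

If $R$ misses $\Lambda$, then $|Y_R|\lesssim\lambda^2$. By (8), $|Y_i^R|\lesssim\lambda^2$ for each of the $d$ indices $i\in B\setminus(R\cup\Lambda)$. The corresponding factors of $\omega_R$ and their gradients are $\lesssim\lambda^{-4}$, and so are at most $\lambda^{-3}$. The product rule gives $\omega_R+|\nabla\omega_R|\lesssim\lambda^{-3d}$. There are at most $\binom Nd$ such sets $R$.

Summing both cases, over $d\ge1$ in the second, and using (10), we find that on $\mathcal E_1$

$$\sum_{R\ne B\setminus\Lambda}|\nabla(\omega_RU_R)|\lesssim\lambda^{-1},\qquad|\nabla U|\lesssim\lambda.\tag{12}$$

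**Step 4: the correct guess.** Let $\mathcal E_2$ be the event that $S$ is regular, that $B\setminus S\in\mathcal R$, and that $|c_i|\ge\lambda^5\sigma$ for all $i\in S$. Then

$$\mathbb P(\mathcal E_2^c)\le2e^{-r/C}+N\lambda^5\sigma\lesssim\lambda^{-4}.$$

On $\mathcal E_1\cap\mathcal E_2$, take $R=B\setminus S=B\setminus\Lambda$. By (8), $|Y_j^R|\lesssim1$ for $j\notin S$, and $|Y_j^R|\ge\lambda^5/2$ for $j\in S$. Let $\Theta$ be the coordinate projection onto $S^c$. Up to errors $\lesssim\lambda^{-2}$ in both values and first derivatives, we may replace $\omega_R$ by $1$, $\Theta_R$ by $\Theta$, and $\Theta_RY^R$ by $\Theta M_RX$.

By regularity, the nonzero eigenvalues of $\Theta\Gamma^T\Gamma\Theta/(9N)$ lie in $[1/900,1]$. Therefore

$$\Big\|\Big(\mathrm{Id}-\frac{\Theta\Gamma^T\Gamma\Theta}{9N}\Big)^k\Theta-\Pi\Big\|\le e^{-k/900}\le\lambda^{-2}.$$

Since $\Pi\Gamma^T=0$, we have $\Pi Y^R=\Pi z$ and $\Pi M_R=\Pi A^T$. Hence $V_R$ and its Jacobian differ from $\Pi z$ and $\Pi A^T$ by $\lesssim\lambda^{-2}$. Together with (12), this gives $|\nabla U+A\Pi z|\lesssim\lambda^{-1}$ on $\mathcal E_1\cap\mathcal E_2$.

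On $\mathcal E_1\setminus\mathcal E_2$ we use (12). On $\mathcal E_1^c$ we use (11), the bound $|\nabla U|\lesssim4^r\lambda$, and $\mathbb E|z|^4\lesssim1$. Altogether,

$$\mathbb E\,|\nabla U+A\Pi z|^2\lesssim\lambda^{-2}.\tag{13}$$

Let $s_*(x)$ be the gradient of $x\mapsto U(x/\sigma)$. Since $\nabla\log p(x)=\mathbb E[\nabla\log p_S(x)\mid x]$, Jensen's inequality, (7) and (13) give the first bound in

$$\sigma^2\|s_*-\nabla\log p\|_p^2\lesssim\lambda^{-2},\qquad\sigma^2\,\mathcal I(p)\ge m/3.\tag{14}$$

The second follows from the first, from (13), and from $\mathbb E|A\Pi z|^2\ge m-\delta N\ge m/2$.

**Step 5: a ReLU reservoir.** Expand the products and matrix powers in $U$. We obtain at most $8^rN^{Ck}$ terms, with coefficients at most $\lambda^2N^{Ck}$. Each term is a product of $\lesssim1$ factors $g(w\cdot X)$ and two factors $(w\cdot X)g(w\cdot X)$, with all $|w|\lesssim1$. Each factor is the Fourier transform of a measure with total variation at most one and second moment $\lesssim1$. The same is then true of the product. Since $k\log N=o(r)$, there is a positive measure $\nu$ on $\mathbb R^m\times[0,2\pi]$ with

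$$U(x/\sigma)=\int\cos(\xi\cdot x+\theta)\,d\nu,\qquad\int(1+|\xi|)^2\,d\nu\le e^{3r}.$$

Let $L$ be the least multiple of $\pi$ above $e^{7r}$. Let $h$ be the piecewise linear interpolant of the sine on $[-L,L]$, with uniform mesh at most $L^{-1/2}$, extended by zero. It can be written with $O(L^{3/2})$ ReLUs, and it satisfies $|h|\le1$ and

$$|h(u)-\sin u|\le3\min\big(1,(1+|u|)/L\big).$$

Replacing the sine by $h$ in $s_*=-\int\xi\sin(\xi\cdot x+\theta)\,d\nu$ causes a pointwise error at most $Ce^{3r}\min(1,(1+|x|)/L)$. Since $\mathbb P(|x|>u)\lesssim1/u$, the squared $L^2(p)$ error is $\lesssim e^{6r}/L$, which is less than one.

Next we use Maurey's sampling argument [12, 1]. Draw $\lceil e^{6r}\rceil$ independent pairs $(\xi_i,\theta_i)$ from the probability measure proportional to $|\xi|\,d\nu$, and replace the integral by its empirical estimate. The expected squared error is at most one. Fix a draw attaining this bound, with resulting coefficients $\gamma_i$, and set

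$$s(x)=-\sum_i\gamma_i\,\xi_i\,h(\xi_i\cdot x+\theta_i)-\operatorname{clip}(x),$$

where $\operatorname{clip}$ truncates each coordinate to $[-1,1]$. Then $\|s-s_*\|_p\le2+\sqrt m$. By (14), $\mathcal L(s)\lesssim\lambda^{-2}$, and so $\mathcal L(s)\le1/m$.

The field $s$ is the gradient of a function $\widetilde U$ that differs from $-\|x\|_1$ by a bounded amount. Moreover, $x-\operatorname{clip}(x)$ has coordinates $(x_j-1)_+-(-x_j-1)_+$. Thus $x+s(x)=W_{\rm out}\,\mathrm{ReLU}(\widetilde Wx+b)$ with at most $e^{20r}$ neurons, and $W_{\rm out}$ has full row rank. As in [3], take $\alpha=1/2$ and the noise matrix $W_{\rm out}^T(W_{\rm out}W_{\rm out}^T)^{-1}$. The readout obeys $dx=\frac12\nabla\widetilde U\,dt+dB_t$. It is reversible, with stationary density proportional to $e^{\widetilde U}$. This proves (ii).

**Proof of (i).** Let $v=A^Tw\in\ker\Gamma$ satisfy $|v_j|=N^4$. Let $T$ index its $\lfloor r/2\rfloor$ largest coordinates in absolute value. By Lemma D.1,

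$$N^{3/2}\le|\Gamma_Tv_T|=|\Gamma_{T^c}v_{T^c}|\le3N\max_{i\notin T}|v_i|.$$

So at least $\lfloor r/2\rfloor+1$ coordinates of $v$ have absolute value at least one, and $D(N^4)\ge\lfloor r/2\rfloor$. Proposition 2 and (14) give, for $s\in\mathcal F_n$,

$$1-\mathcal L(s)\le\frac{C\sigma^2}\delta\big(N^{12}+\sigma^{-3}n\,e^{-\delta r/10}\big).$$

For $n\le e^{\delta r/20}$ this is at most $1/m$. Proposition 1 completes the proof. $\square$

## Appendix E: Proofs of Proposition 5 and Corollary 6

**Proof of Proposition 5.** Take $\phi(t)=t+\gamma\ell(t)$. By Lemma A.1(1), this function is Lipschitz, and it is increasing for small $\gamma>0$. The firing-rate equation

$$dy=(-y+\phi(y))\,dt+\sqrt{2\gamma}\,dB_t$$

consists of $N$ independent Langevin diffusions with stationary density $q$. Its readout $Ay$ has stationary density $p$. $\square$

**Proof of Corollary 6.** The assumptions hold because $p$ and $\nabla\log p$ are bounded. As $R\to\infty$, the density $p_R$ and its score converge locally uniformly to $p$ and its score, and $\mathcal I(p_R)\to\mathcal I(p)$.

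Let $\mathcal L_0$ be the lower bound in question, which we proved for all of $\mathcal F_n$. Suppose that $R_i\to\infty$ and that score models $s_i$ of type (a) have relative loss below $\mathcal L_0-\varepsilon$ under $p_{R_i}$. These fields are bounded in $L^2$ on every ball. Along a subsequence, they converge weakly on every ball to a field $s$, and their unit directions $w_k^{(i)}$ converge to limits $w_k$.

Weak lower semicontinuity on balls, followed by monotone convergence, gives $\mathcal L(s)\le\mathcal L_0-\varepsilon$ under $p$. Given $v_k\perp w_k$, choose $v_k^{(i)}\perp w_k^{(i)}$ converging to $v_k$. Equation (4) with $\Sigma=\mathrm{Id}$ holds for each $s_i$ and passes to the limit. The last paragraph of the proof of Proposition 1 then gives $s\in\mathcal F_n$, a contradiction. $\square$

## Appendix F: Related works

Eldan and Shamir [7] introduced the Fourier-support method on which Appendix B builds. If the square root of the input density is band-limited, then the spectrum of a shallow network multiplied by that square root lies in a union of tubes. Venturi et al. [17] extended the method to product densities and obtained relative error close to one for oscillating targets. Their result is the closest to ours in technique. We lift the problem to the coefficient space, where overcompleteness forces the direction of every neuron to be spread out. We then replace band limitation by the classical one-sided factorization [11] with randomly chosen orientations. This treats the exact Cauchy law and mixtures containing it, and it lets the target be the score itself.

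Daniely [4] and Safran, Reichman and Valiant [15] prove exponential depth separations on bounded domains for constructed functions, assuming exponentially bounded weights. Dogariu and Bruna [6] consider scores along a denoising path for constructed residual-network pushforwards of a Gaussian. They obtain exponential Barron norm for exact representation, and the width bound quoted in the introduction for approximation. Theorems 3 and 4 give superpolynomial width at a single noise level, even when the relative loss may be any fixed number below one.

For sparse codes, Koehler and Risteski [8] separate ReLU networks from polynomial kernels. O'Neill, Gumran and Klindt [10] show that a single linear-nonlinear encoder cannot recover all sparse codes exactly, a worst-case statement that does not concern wide hidden layers. Mei and Wu [9] give upper bounds for sparse coding scores using deep networks that unroll inference algorithms.
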